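\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{mathrsfs}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\T}{\mathscr{T}}
\newcommand{\hT}{\widehat{\mathscr{T}}}
\newcommand{\tT}{\widetilde{\mathscr{T}}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tod}{\stackrel{\mathscr{D}}{\rightarrow}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\begin{center}
{\Large \textbf{Asymptotic efficiency of a generalized maximum mean discrepancy estimator for arbitrarily many samples}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

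\bigskip

\noindent\textbf{Abstract.} We determine when the generalized maximum mean discrepancy has a regular estimator, and which estimator is then the best. The number of samples, their sizes and the bounded kernel are arbitrary, and the distributions may be equal or not. Under a Lindeberg-type condition, a regular estimator exists if and only if the unbiased estimator is asymptotically normal, as happens when there are many samples. The unbiased estimator then satisfies a convolution theorem and a local minimax theorem, and the associated test is minimax with the exact constant. This test is not minimax when its null limit is neither normal nor chi-square. Four observations per sample are sufficient, and in general necessary, for studentizing under both hypotheses without loss of rate.

\bigskip

\noindent\textbf{AMS subject classifications:} 62G20, 62G10, 62E20, 46E22.

\noindent\textbf{Key words:} Asymptotic efficiency; Convolution theorem; Minimax test; Kernel method; Generalized maximum mean discrepancy.

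\section{Introduction}

\noindent The maximum mean discrepancy (MMD) of Gretton et al. (2012) was extended to $s$ distributions by Balogoun et al. (2018), under the name of generalized maximum mean discrepancy (GMMD). For fixed $s$, its usual estimators have a weighted chi-square limit when the distributions are equal. Following Ahmad (1993) and Makigusa and Naito (2020), Balogoun et al. (2020) obtained a normal limit under both hypotheses by reweighting the observations. This raises the null standard deviation from order $n^{-1}$ to order $n^{-1/2}$. The sample splitting of Shekhar et al. (2022) is cheaper, but still doubles the null variance. Normal limits are also known to appear without any modification when the number of samples grows (Zhan and Hart (2014), Jim\'enez-Gamero et al. (2022)), when the dimension grows (Gao and Shao (2023)) or when the bandwidth shrinks (Li and Yuan (2024)). It is then natural to ask which estimator is the best among those that are normal under both hypotheses, and whether the resulting test can be improved.

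The classical efficiency theory (van der Vaart (1998)) does not answer this question, because it only sees the linear part of an estimator. That part vanishes under the null hypothesis, and with many small samples it is not dominant under the alternative either. The optimality results available for the MMD and its relatives concern rates: see Tolstikhin et al. (2016) and Cribeiro-Ramallo et al. (2026) for estimation, Kim (2021) for many samples and sparse alternatives, and Cai et al. (2024) for many multinomial samples. The closest results with exact constants that we know are for one-sample tests, namely chi-square tests (Ermakov (1997)) and signal detection in Gaussian noise (Ermakov (2003), Ingster and Suslina (2003)).

In this paper, we give an efficiency theory for the GMMD which covers the null hypothesis, fixed alternatives and all intermediate cases. Under a Lindeberg-type condition, \emph{asymptotic normality of the unbiased estimator implies its optimality, with exact constants, and without it no estimator is regular}. The least favourable path used in the proof is a path of mixtures. It is obtained by perturbing the densities with a truncated Gaussian process whose covariance is the kernel of the estimator itself. Section 2 presents the GMMD and its unbiased estimator, Section 3 contains the results, and Section 4 their proofs.

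\section{The generalized maximum mean discrepancy}

\noindent Let $\HH$ be a separable reproducing kernel Hilbert space of real functions on a space $\mathcal{X}$, with a measurable kernel $K$. We take $K$ bounded and normalize it so that:

\bigskip

\noindent $(\mathscr{A}_1):$ $\sup_{x\in\mathcal{X}}K(x,x)\leq 1$.

\bigskip

\noindent For $j\in\{1,\cdots,s\}$, $s\geq2$, let $\PP_j$ be a distribution on $\mathcal{X}$, and let $m_j$ and $V_j$ be the mean and the covariance operator of $K(X,\cdot)$ when $X\sim\PP_j$. We call $\PP=(\PP_1,\cdots,\PP_s)$ a configuration, and denote by $\mathscr{H}_0$ the hypothesis $\PP_1=\cdots=\PP_s$.

\bigskip

\noindent\textbf{Definition 1} (Balogoun et al. (2018))\textbf{.} \textsl{For positive weights $\eta_1,\cdots,\eta_s$ with sum $1$, the squared GMMD of $\PP$ is}
\[
\T=\sum_{j=1}^s\sum_{\ell\neq j}\eta_\ell\Vert m_j-m_\ell\Vert_\HH^2=\sum_{j,\ell=1}^sL_{j\ell}\langle m_j,m_\ell\rangle_\HH,
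\]
\textsl{where $L_{j\ell}=-(\eta_j+\eta_\ell)$ for $j\neq\ell$, and $L_{jj}=1+(s-2)\eta_j$.}

\bigskip

\noindent The matrix $L$ is a graph Laplacian, so that $0\preceq L\preceq 2\,\mathrm{diag}(L)$. We observe independent i.i.d. samples $X_1^{(j)},\cdots,X_{n_j}^{(j)}$ from the $\PP_j$, we put $n=\sum_jn_j$, and we assume:

\bigskip

\noindent $(\mathscr{A}_2):$ $n_j\geq2$ for all $j$.

\bigskip

\noindent With $a_{j\ell}=L_{j\ell}/(n_jn_\ell)$ for $j\neq\ell$ and $a_{jj}=L_{jj}/(n_j(n_j-1))$, the unbiased estimator of $\T$ is
\[
\hT=\sum_{(j,i)\neq(\ell,p)}a_{j\ell}\,K(X_i^{(j)},X_p^{(\ell)}).
\]
Putting $\mu_j=\sum_\ell L_{j\ell}m_\ell$, its variance is $\sigma^2=\sigma_1^2+\sigma_2^2$, where
\[
\sigma_1^2=4\sum_{j=1}^s\frac{\langle\mu_j,V_j\mu_j\rangle_\HH}{n_j},\qquad
\sigma_2^2=2\sum_{j,\ell=1}^sL_{j\ell}\,a_{j\ell}\tr(V_jV_\ell).
\]
We suppose throughout that $\sigma>0$. Two other quantities will be compared with $\sigma$:
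\[
\lambda=\bigg\Vert\bigg(\frac{L_{j\ell}V_j^{1/2}V_\ell^{1/2}}{\sqrt{n_jn_\ell}}\bigg)_{j,\ell}\bigg\Vert_{\op},\qquad
\beta=\max_{1\leq j\leq s}\bigg(a_{jj}+\frac{\Vert\mu_j\Vert_\HH}{n_j}\bigg).
\]
The first is the norm of a positive operator on $\HH^s$, and measures the largest contribution of one direction to the quadratic part of $\hT$. The second controls the largest single term in the Hoeffding decomposition of $\hT$.

\section{Asymptotic normality and efficiency}

\noindent Limits are taken as $n\rightarrow+\infty$. The space, the kernel, the number $s$, the sizes, the weights and the distributions may all depend on $n$. The letter $C$ denotes universal constants, $\Phi$ is the standard normal distribution function, and $z_\alpha=\Phi^{-1}(1-\alpha)$ for $\alpha\in]0,1[$.

When all $n_j\geq4$, we estimate $\sigma^2$ as follows. Take four disjoint blocks of $r_j=[n_j/4]$ observations in the $j$th sample, and let $K_{j,i}^{c}$ be the image under $x\mapsto K(x,\cdot)$ of the $i$th observation of block $c$. Put
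\[
\widehat V_j=\frac1{2r_j}\sum_{i=1}^{r_j}(K^1_{j,i}-K^2_{j,i})^{\otimes2},\qquad
\widehat V'_j=\frac1{2r_j}\sum_{i=1}^{r_j}(K^3_{j,i}-K^4_{j,i})^{\otimes2},
\]
$\widehat\mu_j^{\,c}=\sum_\ell L_{j\ell}\,r_\ell^{-1}\sum_{i=1}^{r_\ell}K^c_{\ell,i}$, and
\begin{equation}\label{sighat}
\widehat\sigma^2=4\sum_{j}\frac{\langle\widehat\mu_j^{\,3},\widehat V_j\widehat\mu_j^{\,4}\rangle_\HH}{n_j}+2\sum_{j,\ell}L_{j\ell}\,a_{j\ell}\tr(\widehat V_j\widehat V'_\ell).
\end{equation}
This estimator is unbiased and is computed from values of $K$. A ratio with denominator $\widehat\sigma$ is set to $0$ if $\widehat\sigma^2\leq0$. We begin with a normal approximation of the type of Rotar' (1979) and de Jong (1987), which holds whether $\mathscr{H}_0$ is true or not.

\begin{thm}\label{t1}
Assume $(\mathscr{A}_1)$ and $(\mathscr{A}_2)$. Then
\[
\sup_{x\in\mathbb{R}}\bigg\vert P\bigg(\frac{\hT-\T}{\sigma}\leq x\bigg)-\Phi(x)\bigg\vert\leq C\bigg(\frac{\lambda+\beta}{\sigma}\bigg)^{1/4}.
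\]
If all $n_j\geq4$, the same bound holds for $(\hT-\T)/\widehat\sigma$.
\end{thm}

\noindent\textbf{Remark 1.} We have $\lambda+\beta\leq5\max_jL_{jj}/n_j$ and $\sigma^2\geq2\sum_j(L_{jj}/n_j)^2\Vert V_j\Vert_\HS^2$, where $\Vert\cdot\Vert_\HS$ is the Hilbert--Schmidt norm. Therefore
\[
\frac{\lambda+\beta}{\sigma}\leq\frac{4}{\sqrt{s_\ast}\,\min_j\Vert V_j\Vert_\HS},\qquad\textrm{where}\quad s_\ast=\frac{\sum_j(L_{jj}/n_j)^2}{\max_j(L_{jj}/n_j)^2}.
\]
The effective number of samples $s_\ast$ equals $s$ for equal sizes and weights. So, for distributions that stay nondegenerate, $s_\ast\rightarrow+\infty$ gives normality under both hypotheses, with bounded or unbounded sample sizes.

\bigskip

\noindent We now turn to optimality, under the Lindeberg-type condition:

\bigskip

\noindent $(\mathscr{A}_3):$ $\beta/\sigma\rightarrow0$.

\bigskip

\noindent A sequence of configurations $\PP$ is fixed, and $\sigma,\lambda,\beta$ always refer to it. Primes refer to another sequence $\PP'$.

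\bigskip

\noindent\textbf{Definition 2.} \textsl{The sequence $\PP'$ is local if $d\PP'_j=(1+f_j)\,d\PP_j$ with $\max_j\Vert f_j\Vert_\infty\rightarrow0$, and if}
\[
\T'-\T=O(\sigma),\qquad\sum_{j,\ell}L_{j\ell}\langle m'_j-m_j,m'_\ell-m_\ell\rangle_\HH=O(\sigma).
\]
\textsl{An estimator $\tT$ is regular if there is a law $F$ such that $(\tT-\T')/\sigma\tod F$ under every local sequence $\PP'$.}

\bigskip

\noindent As usual in local asymptotics, competing estimators and tests may be randomized and may depend on the centre $\PP$. Our main result is the following.

\begin{thm}\label{t2}
Assume $(\mathscr{A}_1)$ to $(\mathscr{A}_3)$. The following properties are equivalent:

(i) $\lambda/\sigma\rightarrow0$;

(ii) $(\hT-\T)/\sigma\tod\N(0,1)$ under $\PP$;

(iii) there exists a regular estimator.

\noindent If they hold, then $\hT$ is regular, and it is efficient in the two following senses.

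(a) For every regular estimator $\tT$, there is a law $M$ such that, under $\PP$,
\[
\bigg(\frac{\hT-\T}{\sigma},\frac{\tT-\hT}{\sigma}\bigg)\tod\N(0,1)\otimes M.
\]
In particular $F=\N(0,1)\ast M$, and $F=\N(0,1)$ only if $\tT=\hT+o_P(\sigma)$.

(b) For every estimator $\tT$ and every bounded, continuous, nondecreasing function $\Gamma$ on $[0,+\infty[$,
\[
\sup_{\PP'\ \mathrm{local}}\ \limsup_{n\rightarrow+\infty}\E_{\PP'}\Gamma\bigg(\frac{\vert\tT-\T'\vert}{\sigma}\bigg)\geq\int\Gamma(\vert x\vert)\,d\Phi(x).
\]
\end{thm}

\noindent\textbf{Remark 2.} The efficiency bound is the whole variance $\sigma_1^2+\sigma_2^2$, whereas the classical bound is $\sigma_1^2$, which is zero under $\mathscr{H}_0$. If $s$, $K$ and a nondegenerate null distribution are fixed and all $n_j\rightarrow+\infty$, then (i) fails. Hence no choice of weights can give a regular estimator at the rate of $\hT$. This special case is in line with the impossibility theorem of Bei and Navjeevan (2026).

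\bigskip

\noindent\textbf{Remark 3.} Assumption $(\mathscr{A}_3)$ cannot be dropped. Take two samples of equal size from the uniform law on $d\rightarrow+\infty$ points, and $K(x,y)=\mathbf{1}_{\{x=y\}}$. Then $\sigma\asymp1/(n\sqrt d)$, (i) holds, and $(\mathscr{A}_3)$ means $d=o(n^2)$. If $d\geq cn^2$, every local sequence has $\T'=o(1/d)=o(\sigma)$, so that the estimator $0$ violates (a) and (b).

\bigskip

\noindent Suppose now that $\PP$ satisfies $\mathscr{H}_0$, with common covariance $V$. A test $\psi$ has level $\alpha$ if $\limsup\E_{\PP'}\psi\leq\alpha$ for every local sequence satisfying $\mathscr{H}_0$. Its guaranteed power at $h>0$ is
\[
\mathscr{P}(\psi,h)=\inf\Big\{\liminf\E_{\PP'}\psi\ :\ \PP'\textrm{ local},\ \liminf\T'/\sigma\geq h\Big\}.
\]
A test of level $\alpha$ is minimax if it maximizes $\mathscr{P}(\cdot,h)$ among such tests for every $h>0$. We compute $\widehat V$ and $\widehat V'$ as above from the pooled sample, and put $\widehat\sigma_0^2=2\tr(\widehat V\widehat V')\sum_{j,\ell}L_{j\ell}\,a_{j\ell}$.

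\begin{thm}\label{t3}
Assume $(\mathscr{A}_1)$ to $(\mathscr{A}_3)$, and that $\PP$ satisfies $\mathscr{H}_0$.

(a) If $\lambda/\sigma\rightarrow0$, the test $\psi=\mathbf{1}\{\hT>z_\alpha\widehat\sigma_0\}$ has level $\alpha$ and is minimax, with $\mathscr{P}(\psi,h)=\Phi(h-z_\alpha)$.

(b) Suppose that $\hT/\sigma$ converges under $\PP$ to a law which is neither normal nor a standardized chi-square law, and let $c_\alpha$ be its quantile of order $1-\alpha$. If $\widehat c/\sigma\rightarrow c_\alpha$ in probability under $\PP$, the test $\mathbf{1}\{\hT>\widehat c\}$ is not minimax.
\end{thm}

\noindent\textbf{Remark 4.} Fix the kernel and the null distribution. For $s\rightarrow+\infty$ samples of any common size $n_0\geq2$ and equal weights, part (a) says that the exact separation needed for power $1-\alpha'>\alpha$ is
\[
\frac1s\sum_{j=1}^s\Vert m'_j-\overline{m}'\Vert_\HH^2\sim(z_\alpha+z_{\alpha'})\,\Vert V\Vert_\HS\sqrt{\frac{2}{s\,n_0(n_0-1)}},
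\]
where $\overline m'$ is the average of the $m'_j$. For fixed $s$ and $\eta$, with $n_j/n\rightarrow\rho_j>0$, part (b) applies as soon as $V$ has two distinct positive eigenvalues. Thus the same test is exactly minimax with many samples, and is not with a fixed number of them. We do not identify the minimax test in case (b).

\bigskip

\noindent Two observations per sample suffice for Theorems \ref{t2} and \ref{t3}, but four are used in (\ref{sighat}). The same number appears in the leave-out variance estimator of Anatolyev and S{\o}lvsten (2023). Our last result shows that no procedure can avoid it.

\begin{thm}\label{t4}
Let $\mathcal{X}=\{-1,1\}$, $K(x,y)=xy$, $\eta_j=1/s$, and let all the $n_j$ equal $n_0\in\{2,3\}$. Consider the configurations whose means lie in $[-1/2,1/2]$, for which $\sigma\asymp\sqrt s$ and $(\lambda+\beta)/\sigma\rightarrow0$ uniformly. There are no statistics $\tT$ and $\widetilde\sigma>0$ such that $\widetilde\sigma=O_P(\sqrt s)$ and $(\tT-\T)/\widetilde\sigma\tod\N(0,1)$ under every sequence of these configurations.
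\end{thm}

\section{Proofs}

\subsection{Preliminary results}

\noindent Put $\omega=\lambda+\beta$, $\Delta=(\hT-\T)/\sigma$ and $\phi_j(x)=K(x,\cdot)-m_j$, so that $\Vert\phi_j(x)\Vert_\HH\leq2$. We list the labelled observations $(j,X_i^{(j)})$ as $Z_1,\cdots,Z_n$, and equip $\{1,\cdots,s\}\times\mathcal{X}$ with the measure $\nu=\sum_jn_j\,\delta_j\otimes\PP_j$. The inner product and norm of $L^2(\nu)$ are written $(\cdot,\cdot)$ and $\Vert\cdot\Vert$. Let $\LL$ be the subspace of functions $w$ such that $\int w(j,\cdot)\,d\PP_j=0$ for all $j$. For $w\in\LL$, the sum $S(w)=\sum_iw(Z_i)$ is centered with variance $\Vert w\Vert^2$. For $z=(j,x)$ and $z'=(\ell,y)$, put
\begin{gather*}
g(z)=\frac2{n_j}\langle\phi_j(x),\mu_j\rangle_\HH,\qquad A(z,z')=a_{j\ell}\langle\phi_j(x),\phi_\ell(y)\rangle_\HH,\\
Q(z,z')=\frac{L_{j\ell}}{n_jn_\ell}\langle\phi_j(x),\phi_\ell(y)\rangle_\HH,
\end{gather*}
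and denote also by $A$ and $Q$ the corresponding integral operators. Expanding $K(x,\cdot)=m_j+\phi_j(x)$ gives
\begin{equation}\label{hoef}
\hT-\T=S(g)+R,\qquad R=\sum_{i\neq p}A(Z_i,Z_p),
\end{equation}
and, with $d_0=\sum_jn_ja_{jj}^2\Vert V_j\Vert_\HS^2$,
\begin{equation}\label{var}
\sigma_1^2=\Vert g\Vert^2,\qquad\sigma_2^2=\Var(R)=2\tr(QA)=2\big(\Vert A\Vert_\HS^2-d_0\big).
\end{equation}
The matrix $(a_{j\ell})$ is the sum of $(L_{j\ell}/(n_jn_\ell))$ and $\mathrm{diag}(a_{jj}/n_j)$, so it is the Gram matrix of some vectors $b_1,\cdots,b_s$. Hence $A(z,z')=\langle v(z),v(z')\rangle$ with $v(j,x)=b_j\otimes\phi_j(x)$, and $A-Q$ is block diagonal with the nonzero eigenvalues of the $a_{jj}V_j$. Moreover, $d_0\leq\Vert A\Vert_\HS^2/2$ by $(\mathscr{A}_2)$, and $Q$ has the same nonzero eigenvalues as the operator defining $\lambda$. Consequently,
\begin{equation}\label{norms}
0\preceq Q\preceq A,\qquad\Vert Q\Vert_\op=\lambda,\qquad\Vert A\Vert_\op\leq\omega,\qquad\Vert Q\Vert_\HS\leq\Vert A\Vert_\HS\leq\sigma,
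\end{equation}
\begin{equation}\label{sup}
\vert g(z)\vert\leq4\beta,\qquad\vert Q(z,z')\vert\leq\vert A(z,z')\vert\leq4\beta,\qquad\int A(z,z')^2d\nu(z')\leq4\beta\omega.
\end{equation}
Let $\lambda=\lambda_1\geq\lambda_2\geq\cdots$ be the eigenvalues of $Q$, with orthonormal eigenfunctions $e_k\in\LL$ for those that are positive. From $e_k=Qe_k/\lambda_k$ and (\ref{sup}),
\begin{equation}\label{eig}
\Vert e_k\Vert_\infty\leq2\sqrt{\beta\omega}/\lambda_k.
\end{equation}
For $f\in\LL$ with $\Vert f\Vert_\infty\leq1$, let $\PP^f$ be the configuration with densities $1+f(j,\cdot)$ with respect to the $\PP_j$. For $\PP'=\PP^f$,
\begin{equation}\label{expand}
\T'-\T=(g,f)+(f,Qf),
\end{equation}
and $(f,Qf)$ is the double sum of Definition 2.

\begin{lem}\label{l1}
Let $\xi$ be an isonormal Gaussian process on $\LL$. Let $(\lambda'_k)$ list the eigenvalues of the operators $a_{jj}V_j$, each repeated $n_j-1$ times, and let the $\xi'_k$ be standard normal variables, independent of each other and of $\xi$. For bounded $w\in\LL$, put
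\[
G(w)=\xi(w)+\sum_k\lambda_k\big(\xi(e_k)^2-1\big)-\sum_k\lambda'_k\big(\xi_k'^{\,2}-1\big).
\]
Then $0\leq\lambda'_k\leq\beta$, $\Var G(w)=\Vert w\Vert^2+\sigma_2^2$ and, for all real $u$,
\begin{equation}\label{lind}
\big\vert\E e^{\ii u(S(w)+R)}-\E e^{\ii uG(w)}\big\vert\leq C\vert u\vert^3\big(\Vert w\Vert_\infty+\sqrt{\beta\omega}\big)\big(\Vert w\Vert^2+\sigma^2\big),
\end{equation}
\begin{equation}\label{chf}
\big\vert\E e^{\ii u\Delta}-e^{-u^2/2}\big\vert\leq C\vert u\vert^3\omega/\sigma.
\end{equation}
\end{lem}

\noindent\textit{Proof.} We use Lindeberg's method, as in Rotar' (1979). Replace the pairs $(w_i,v_i)=(w(Z_i),v(Z_i))$, one at a time, by independent centered Gaussian pairs with the same covariance. At step $i$, the part of the statistic which depends on the $i$th pair is $w_i+2U_i$, where $U_i=\langle v_i,\sum_{p\neq i}v_p\rangle$. Its first two moments, given the other pairs, are unchanged by the replacement.

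Put $\overline A=\int v\otimes v\,d\nu$ and $c_i=\E\langle v_i,\overline Av_i\rangle$, so that $c_i\leq4\beta\omega$ and $\sum_ic_i=\Vert A\Vert_\HS^2$. We have $\E U_i^2\leq c_i$ and
\[
\E U_i^4\leq3\,\E\langle v_i,\overline Av_i\rangle^2+\sum_p\E\langle v_i,v_p\rangle^4\leq C\beta\omega\,c_i,
\]
where the sum runs over the $p\neq i$ not yet replaced. If $v_i$ is the original vector, the last inequality follows from (\ref{sup}). If it is Gaussian, it follows from $\E\langle v_i,\overline Av_i\rangle^2\leq3c_i^2$ and from the fact that, given $v_p$, the variable $\langle v_i,v_p\rangle$ is normal with variance at most $16\beta^2$. Thus $\E\vert U_i\vert^3\leq C\sqrt{\beta\omega}\,c_i$, while $\E\vert w_i\vert^3\leq C\Vert w\Vert_\infty\E w_i^2$. By Taylor's formula, the total change in the characteristic function is at most the right-hand side of (\ref{lind}).

If $\gamma_{j,i}$ are the Gaussian counterparts of the $\phi_j(X_i^{(j)})$ and $\overline\gamma_j$ their sample means, the Gaussian counterpart of $R$ is
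\[
\sum_{j,\ell}L_{j\ell}\langle\overline\gamma_j,\overline\gamma_\ell\rangle_\HH-\sum_ja_{jj}\sum_i\Vert\gamma_{j,i}-\overline\gamma_j\Vert_\HH^2.
\]
Gaussian sample means are independent of the residuals. Diagonalizing the two terms therefore identifies the final statistic with $G(w)$ in law, which proves (\ref{lind}) and the variance formula.

Finally, $G(g)$ is a sum of independent terms $\kappa(\zeta^2-1)+\gamma\zeta$, with $\zeta$ standard normal and $\vert\kappa\vert\leq\omega$. The logarithm of the characteristic function of such a term is
\[
-\ii u\kappa-\frac12\log(1-2\ii u\kappa)-\frac{u^2\gamma^2}{2(1-2\ii u\kappa)},
\]
and it differs from $-u^2(2\kappa^2+\gamma^2)/2$ by at most $C\vert u\vert^3\vert\kappa\vert(2\kappa^2+\gamma^2)$. Summing, and using (\ref{lind}) and (\ref{sup}), we get (\ref{chf}). \hfill$\Box$

\begin{lem}\label{l2}
Let $\PP'=\PP^f$ be local. The samples from $\PP$ and $\PP'$ can be coupled so that, primes denoting statistics of the latter,
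\begin{equation}\label{coup}
\hT'-\T'=\hT-\T+2S(Qf)+o_P(\sigma),
\end{equation}
and $S'(w)=S(w)+(w,f)+o_P(\Vert w\Vert)$ for every sequence $w\in\LL$. In particular, if $\omega/\sigma\rightarrow0$, then $\hT$ is regular with limit $\N(0,1)$.
\end{lem}

\noindent\textit{Proof.} Let $\varepsilon=\Vert f\Vert_\infty$, and couple each $Z_i$ maximally with $Z'_i$, independently over $i$. On $\{Z_i\neq Z'_i\}$, their laws have densities $f_-$ and $f_+$ with respect to the law of $Z_i$. Hence
\begin{equation}\label{close}
\Var\big(w(Z'_i)-w(Z_i)\big)\leq2\varepsilon\,\E w(Z_i)^2,
\end{equation}
which gives the assertion on $S'(w)$. The linear part of (\ref{hoef}) under $\PP'$ is $S'(w)-(w,f)$ with $w=g+2Qf$, and $\Vert Qf\Vert^2\leq\lambda(f,Qf)=O(\lambda\sigma)=O(\sigma^2)$. So this part equals $S(g)+2S(Qf)+o_P(\sigma)$.

For the quadratic part, let $\varphi_i$ and $\varphi'_i$ be the images in $\HH$ of the $i$th observations, each centered at its own mean. If $Z_i$ has label $j$, then $\varphi'_i-\varphi_i$ has covariance $\preceq2\varepsilon V_j$ by (\ref{close}), and $\varphi'_i$ has covariance $\preceq(1+\varepsilon)V_j$. Writing
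\[
\langle\varphi'_i,\varphi'_p\rangle_\HH-\langle\varphi_i,\varphi_p\rangle_\HH=\langle\varphi'_i-\varphi_i,\varphi'_p\rangle_\HH+\langle\varphi_i,\varphi'_p-\varphi_p\rangle_\HH
\]
and using the orthogonality of terms with different $\{i,p\}$, we get $\E(R'-R)^2\leq C\varepsilon\sigma_2^2$. This proves (\ref{coup}). If $\omega/\sigma\rightarrow0$, then $\Vert Qf\Vert=o(\sigma)$, and the last assertion follows from (\ref{chf}). \hfill$\Box$

\bigskip

\noindent The next lemma is the main step. Bounding the second moment of a mixed likelihood ratio is Ingster's method (see Ingster and Suslina (2003)). Here the bound is sharp enough to identify the ratio itself.

\begin{lem}\label{l3}
Assume that $\omega/\sigma\rightarrow0$, and let $h\geq0$. There are sets $\mathcal{F}_n\subset\LL$ and probability measures $\pi_n$ carried by them such that:

(a) for every choice of $f\in\mathcal{F}_n$, the sequence $\PP'=\PP^f$ is local and satisfies $(\T'-\T)/\sigma\rightarrow h$;

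(b) under $\PP$, $\ \int\prod_{i=1}^n(1+f(Z_i))\,d\pi_n(f)=\exp(h\Delta-h^2/2)+o_P(1)$.
\end{lem}

\noindent\textit{Proof.} \textit{Construction.} Put $t=h/\sigma$ and $\varepsilon=(\beta/\sigma)^{1/4}$. Let $Y$ be a measurable centered Gaussian process with covariance $2tA(z,z')$; since $A$ has finite trace, $Y$ is a Gaussian element of $\LL$. Let $\chi$ be an odd $C^1$ function with $\chi(y)=y$ on $[-\varepsilon,\varepsilon]$, $0\leq\chi'\leq1$ and $\vert\chi\vert\leq2\varepsilon$. Let $\Pi$ be the orthogonal projection onto $\LL$, that is, centering within each sample. With $D=Y-\chi(Y)$, put
\[
f=tg+\Pi\chi(Y)=tg+Y-\Pi D.
\]
By (\ref{sup}), $\Vert f\Vert_\infty\leq\varepsilon':=4h\beta/\sigma+4\varepsilon\rightarrow0$, and
\[
p:=\sup_zP(\vert Y(z)\vert>\varepsilon)\leq8t\beta/\varepsilon^2\rightarrow0.
\]
For a centered Gaussian pair $(y,y')$, an independent copy $y''$ of $y'$ and a $C^1$ Lipschitz function $\tau$, Gaussian interpolation gives
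\[
\Cov(\tau(y),\tau(y'))=\Cov(y,y')\int_0^1\E\,\tau'(y)\,\tau'\big(uy'+\sqrt{1-u^2}\,y''\big)\,du.
\]
So the covariance kernels $C_D$ and $C_\chi$ of the centered processes $D$ and $\chi(Y)$ satisfy, at every pair of points,
\begin{equation}\label{clip}
\vert C_D\vert\leq2tp\,\vert A\vert,\qquad\vert C_\chi-2tA\vert\leq4tp\,\vert A\vert.
\end{equation}
In particular, $\Vert C_D\Vert_\HS\leq2hp\rightarrow0$.

\medskip

\noindent\textit{Value of the GMMD.} From (\ref{norms}) and (\ref{clip}),
\begin{equation}\label{small}
\E(g,Y)^2\leq2h\omega\sigma=o(\sigma^2),\qquad\E(g,D)^2\leq2hp\,\sigma^2=o(\sigma^2).
\end{equation}
Likewise, $t^2(g,Qg)\leq h^2\lambda=o(\sigma)$ and $\E(D,QD)\leq2hp\,\sigma=o(\sigma)$. By (\ref{var}), the variable $(Y,QY)$ has mean $t\sigma_2^2$, and its variance is $8t^2\tr(QAQA)\leq8h^2\lambda^2=o(\sigma^2)$. Using the Cauchy--Schwarz inequality for the form $Q$, we deduce that
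\[
\vert(g,f)-t\sigma_1^2\vert+\vert(f,Qf)-t\sigma_2^2\vert=o_P(\sigma).
\]
Let $\mathcal{F}_n$ be the set of $f\in\LL$ with $\Vert f\Vert_\infty\leq\varepsilon'$ for which the left-hand side is at most $\varepsilon''\sigma$, where $\varepsilon''\rightarrow0$ so slowly that $P(f\in\mathcal{F}_n)\rightarrow1$. Let $\pi_n$ be the law of $f$ conditioned on $\mathcal{F}_n$. Then (a) follows from (\ref{expand}). The conditioning changes the likelihood ratio by $o(1)$ in $L^1$, so it is enough to prove (b) for $\Lambda=\E_Y\prod_i(1+f(Z_i))$.

\medskip

\noindent\textit{Second moment.} We claim that
\begin{equation}\label{second}
\limsup\E\Lambda^2\leq e^{h^2}.
\end{equation}
Let a star denote an independent copy, and put $x_j=\int f(j,\cdot)f^\ast(j,\cdot)\,d\PP_j$ and $N^2=\sum_jn_jx_j^2$. Since $\vert x_j\vert\leq\varepsilon'^{\,2}$,
\begin{equation}\label{prod}
\E\Lambda^2=\E\prod_j(1+x_j)^{n_j}\leq\E\exp\Big\{(f,f^\ast)-\big(\tfrac12-o(1)\big)N^2\Big\},
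\end{equation}
with a deterministic $o(1)$. The inner product of two independent centered elements has second moment at most the product of the Hilbert--Schmidt norms of their covariances. Together with (\ref{clip}) and (\ref{small}), this gives
\[
(f,f^\ast)=t^2\sigma_1^2+(Y,Y^\ast)+o_P(1).
\]
The variable $(Y,Y^\ast)$ is a weighted sum of independent products of two standard normal variables. Its weights are at most $2t\omega\rightarrow0$ and its variance is $4t^2\Vert A\Vert_\HS^2\leq4h^2$. It is therefore asymptotically normal along every subsequence on which this variance converges.

Next, $N$ is an $\varepsilon'$-Lipschitz function of each of $Y,Y^\ast\in\LL$. The Gaussian Poincar\'e inequality gives $\Var N\leq4\varepsilon'^{\,2}t\omega\rightarrow0$. Furthermore, $\E x_j^2$ is the squared norm in $L^2(\PP_j\otimes\PP_j)$ of the $j$th diagonal block of $t^2g\otimes g+\Pi C_\chi\Pi$. Both terms are positive operators, so deleting the first decreases this norm. Since $\Pi A\Pi=A$, (\ref{clip}) yields $\E N^2\geq4t^2(1-2p)^2d_0$ for large $n$. As $t^2d_0\leq h^2$, we obtain $N^2\geq4t^2d_0-o_P(1)$.

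Suppose for the moment that $\E\exp\{2(f,f^\ast)\}$ is bounded for large $n$. Then the exponential in (\ref{prod}) is uniformly integrable. Along any subsequence on which the three terms below converge, the upper limit of $\E\Lambda^2$ is thus at most
\[
\lim\exp\big\{t^2\sigma_1^2+2t^2\Vert A\Vert_\HS^2-2t^2d_0\big\},
\]
which equals $e^{h^2}$ by (\ref{var}). This is (\ref{second}).

For the required bound, we use the Maurey--Pisier inequality (Pisier (1986)): if $\widetilde Y$ is an independent copy of a centered Gaussian vector $Y$ and $\Theta$ is Lipschitz and differentiable in every direction, then $\E\exp\{\Theta(Y)-\E\Theta(Y)\}\leq\E\exp\{\frac\pi2\Theta'(Y)\widetilde Y\}$. It first gives $\E\exp\{6t(g,\chi(Y))\}\leq\exp(Ct^3\omega\sigma^2)\rightarrow1$. Applied successively to $Y$ and $Y^\ast$, it also gives
\[
\E\exp\big\{6(\chi(Y),\Pi\chi(Y^\ast))\big\}\leq\E\exp\Big\{\tfrac{3\pi^2}{2}\big(\chi'(Y)\widetilde Y,\Pi\,\chi'(Y^\ast)\widetilde Y^\ast\big)\Big\}.
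\]
Given $Y$ and $Y^\ast$, the last exponent is a bilinear form in two independent standard Gaussian sequences. Its operator is $B=3\pi^2tA^{1/2}JA^{1/2}$, where $J=\chi'(Y)\,\Pi\,\chi'(Y^\ast)$ is a contraction. Hence $\Vert B\Vert_\op\leq Ct\omega\rightarrow0$ and, by H\"older's inequality for Schatten norms, $\Vert B\Vert_\HS\leq Ct\Vert A\Vert_\HS\leq Ch$. The conditional expectation equals $\det(I-BB^{\top})^{-1/2}$, which is at most $\exp(\Vert B\Vert_\HS^2)$ for large $n$. Since
\[
(f,f^\ast)=t^2\sigma_1^2+t(g,\chi(Y))+t(g,\chi(Y^\ast))+(\chi(Y),\Pi\chi(Y^\ast)),
\]
H\"older's inequality bounds $\E\exp\{2(f,f^\ast)\}$, and (\ref{second}) is proved.

\medskip

\noindent\textit{Conclusion.} By (a) and Lemma \ref{l2}, $\Delta\tod\N(h,1)$ under every sequence $\PP^f$ with $f\in\mathcal{F}_n$, hence also under the mixture with density $\Lambda$. Let $\tau$ be bounded and continuous, and $\zeta$ standard normal. By (\ref{second}),
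\begin{eqnarray*}
\limsup\E(\Lambda-\tau(\Delta))^2&\leq&e^{h^2}-2\,\E\tau(\zeta+h)+\E\tau(\zeta)^2\\
&=&\E\big(e^{h\zeta-h^2/2}-\tau(\zeta)\big)^2.
\end{eqnarray*}
Taking $\tau(x)=\min(e^{hx-h^2/2},c)$ and letting $c\rightarrow+\infty$, we obtain (b). \hfill$\Box$

\subsection{Proof of Theorem \ref{t1}}

\noindent The first assertion follows from (\ref{chf}) and Esseen's smoothing inequality with cutoff $(\sigma/\omega)^{1/4}$. For the second, it suffices by Chebyshev's inequality to show that $\Var(\widehat\sigma^2)\leq C\omega^2\sigma^2$.

Consider a sum $W=\sum_{i,p}W_{ip}$, where $W_{ip}\in[0,c_1]$ is a function of $(U_i,U'_p)$ and all the $U_i$, $U'_p$ are independent. If the sums $\sum_p\E(W_{ip}\vert U_i)$ and $\sum_i\E(W_{ip}\vert U'_p)$ are at most $c_2$, then
\begin{equation}\label{bil}
\Var W\leq(c_1+2c_2)\,\E W,
\end{equation}
because only terms sharing an index are correlated. The second sum in (\ref{sighat}) has this form, the $U_i$ and $U'_p$ being the pairs of observations used in the $\widehat V_j$ and the $\widehat V'_\ell$. Since $r_j\geq n_j/7$ and $0\leq L_{j\ell}a_{j\ell}\leq n_jn_\ell a_{j\ell}^2$, each term is at most $C$ times a sum of four values of $A(\cdot,\cdot)^2$. By (\ref{sup}) we may take $c_1=C\beta^2$ and $c_2=C\beta\omega$, so that the variance is at most $C\beta\omega\sigma^2$.

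For the first sum, put $G_c(j,x)=2\langle\phi_j(x),\widehat\mu_j^{\,c}\rangle_\HH/n_j$ for $c=3,4$. These are independent elements of $\LL$, with mean $g$ and covariance $\preceq28Q^2$. Denoting the labelled observations of block $c$ by $Z^c_{j,i}$, the sum equals
\[
\sum_j\frac{n_j}{2r_j}\sum_{i=1}^{r_j}\big(G_3(Z^1_{j,i})-G_3(Z^2_{j,i})\big)\big(G_4(Z^1_{j,i})-G_4(Z^2_{j,i})\big).
\]
Given blocks 3 and 4, its mean is $(G_3,G_4)$, whose variance is at most $C(\Vert Qg\Vert^2+\tr Q^4)\leq C\lambda^2\sigma^2$. Its conditional variance has expectation at most $C\int(\E G_3(z)^2)^2d\nu(z)$. This is at most $C\beta\omega\sigma^2$, since $\E G_3(z)^2\leq C\beta\omega$ by (\ref{sup}) and $\E\Vert G_3\Vert^2\leq C\sigma^2$ by (\ref{norms}). \hfill$\Box$

\subsection{Proof of Theorem \ref{t2}}

\noindent By (\ref{chf}) and Lemma \ref{l2}, (i) implies (ii) and (iii). Conversely, suppose that along a subsequence $\lambda/\sigma\rightarrow\kappa>0$ and $(g,e_1)/\sigma\rightarrow\gamma$. By (\ref{lind}) and $(\mathscr{A}_3)$, every limit law of $\Delta$ along it has the law of $\kappa(\zeta^2-1)+\gamma\zeta$ as a convolution factor, where $\zeta\sim\N(0,1)$. By Cram\'er's decomposition theorem it is not normal, so (ii) fails.

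To see that (iii) fails too, we reduce to the Gaussian problem treated by Bei and Navjeevan (2026). By (\ref{eig}), $\Vert e_1\Vert_\infty\rightarrow0$. So, for real $\theta$, the sequence $\PP^{\theta e_1}$ (completed by $\PP$ outside the subsequence) is local. It satisfies $(\T'-\T)/\sigma\rightarrow\gamma\theta+\kappa\theta^2$, and its log-likelihood ratio is $\theta S(e_1)-\theta^2/2+o_P(1)$, with $S(e_1)\tod\N(0,1)$. Let $\tT$ be regular, let $\widehat F$ be the characteristic function of $F$, and let $(T,\zeta)$ be a limit point in law of $((\tT-\T)/\sigma,S(e_1))$. Le Cam's third lemma gives
\[
\E e^{\ii uT+\theta\zeta}=\widehat F(u)\exp\big\{\ii u(\gamma\theta+\kappa\theta^2)+\theta^2/2\big\}.
\]
Both sides are entire in $\theta$. At $\theta=x+\ii$ the left-hand side has modulus at most $e^{x^2/2}$, whence $\vert\widehat F(u)\vert\leq\exp(u\gamma+2u\kappa x+1/2)$ for all real $x$. Thus $\widehat F(u)=0$ for all $u\neq0$, which is impossible.

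Assume now (i), and let $(T,\zeta)$ be a limit point in law of $((\tT-\T)/\sigma,\Delta)$ under $\PP$, in $[-\infty,+\infty]\times\mathbb{R}$. If $\tT$ is regular, then $(\tT-\T)/\sigma-h\tod F$ under the mixture of Lemma \ref{l3}. By part (b) of that lemma and Le Cam's third lemma,
\[
\E e^{\ii uT+h\zeta}=\widehat F(u)\,e^{\ii uh+h^2/2}\qquad(h\geq0).
\]
As in the usual proof of H\'ajek's theorem, this extends to complex $h$, and $h=\ii(u'-u)$ gives
\[
\E e^{\ii u(T-\zeta)+\ii u'\zeta}=\widehat F(u)e^{u^2/2}\cdot e^{-u'^2/2}.
\]
Hence $T-\zeta$ and $\zeta$ are independent, and their law does not depend on the limit point. This proves (a).

For an arbitrary estimator, Lemma \ref{l3} and the uniform continuity of $\Gamma$ show that the $\pi_n$-average of the risk converges, along the subsequence, to $\E\{\Gamma(\vert T-h\vert)e^{h\zeta-h^2/2}\}$. This is the risk of a randomized estimator of $h$ based on one observation from $\N(h,1)$. Its supremum over $h\geq0$ is at least $\int\Gamma(\vert x\vert)d\Phi(x)$. Indeed, by Anderson's lemma this is the limit of the Bayes risks for uniform priors on long intervals, and such intervals can be translated into $[0,+\infty[$. Choosing $f\in\mathcal{F}_n$ whose risk is at least the average, we obtain (b). \hfill$\Box$

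\subsection{Proof of Theorem \ref{t3}}

\noindent Here $\T=0$, $g=0$, and $\T'=(f,Qf)$ for $\PP'=\PP^f$.

\medskip

\noindent(a) Under a local sequence, $\tr(\widehat V\widehat V')$ is a sum of nonnegative terms, each involving four observations. Its mean is therefore $(1+o(1))\Vert V\Vert_\HS^2$, and (\ref{bil}) applies with $c_1=C/n^2$ and $c_2=C\Vert V\Vert_\HS/n$. Since $\sigma^2\leq2n^2\beta^2\Vert V\Vert_\HS^2$, assumption $(\mathscr{A}_3)$ implies $n\Vert V\Vert_\HS\rightarrow+\infty$. Hence $\widehat\sigma_0/\sigma\rightarrow1$ in probability, and the regularity of $\hT$ gives the stated level and power.

For any test of level $\alpha$, Lemma \ref{l3} and the Neyman--Pearson lemma show that the $\pi_n$-average of the power is at most $\Phi(h-z_\alpha)+o(1)$. Choosing $f\in\mathcal{F}_n$ at which the power is at most its average, we see that its guaranteed power is at most $\Phi(h-z_\alpha)$.

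\medskip

\noindent(b) Along a subsequence, $\lambda_k/\sigma\rightarrow\kappa_k$ for every $k$. Below we only keep the indices with $\kappa_k>0$. By Lemma \ref{l1}, (\ref{eig}) and the Cram\'er--Wold device, we have jointly
\[
S(e_k)\tod\xi_k,\qquad\hT/\sigma\tod b\,\xi_0+\sum_{k\geq1}\kappa_k(\xi_k^2-1),
\]
where the $\xi_k$ are independent standard normal variables and $b^2=1-2\sum_k\kappa_k^2$. The cumulants of this limit determine the $\kappa_k$, so the convergence holds along the whole sequence. By hypothesis $\kappa_1>0$. Let $r$ be its multiplicity, $\kappa'<\kappa_1$ the next value (possibly $0$), and $\xi=(\xi_1,\cdots,\xi_r)$. As the limit is not chi-square, $Y_0=b\,\xi_0+\sum_{k>r}\kappa_k(\xi_k^2-1)$ is not constant.

Let $\PP^f$ be local. Along a subsequence, $\T'/\sigma\rightarrow h'$ and $(f,e_k)\rightarrow\theta_k$, with $\sum_k\kappa_k\theta_k^2\leq h'$. The part of $S(Qf)$ carried by the eigenfunctions beyond the $k$th has variance at most $\lambda_{k+1}\T'$. Put $\theta=(\theta_1,\cdots,\theta_r)$, $y=h'-\kappa_1\vert\theta\vert^2$ and $\mathbf{S}=(S(e_1),\cdots,S(e_r))$. Lemma \ref{l2} then shows that, under $\PP^f$,
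\begin{equation}\label{limit}
\big(\mathbf{S},\hT/\sigma\big)\tod\Big(\xi+\theta,\ \kappa_1\big(\vert\xi+\theta\vert^2-r\big)+Y_1\Big),
\end{equation}
where $Y_1=y+Y_0+2\sum_{k>r}\kappa_k\theta_k\xi_k$ is independent of $\xi$.

Define $\varrho_0$ by $P(\vert\xi\vert\leq\varrho_0)=1-\alpha$, and put $B=r+(c_\alpha-Y_0)/\kappa_1$. Since $P(\vert\xi\vert^2\leq B)=1-\alpha$ and $B$ is not constant, there exists $\varrho_3>\varrho_0$ with $P(B\geq\varrho_3^2)>0$. Fix $\varrho_0<\varrho_1<\varrho_2<\varrho_3$, and put $x=\sqrt{h/\kappa_1}$. The sequence $\PP^{xe_1}$ is local and contiguous to $\PP$, with $h'=h$ and $Y_1=Y_0$. Integrating the density of $\xi+\theta$ over $\{u\in\mathbb{R}^r:\vert u\vert\leq\varrho_3,\ u_1\geq\varrho_2\}$, we find that the test $\psi=\mathbf{1}\{\hT>\widehat c\}$ satisfies
\begin{equation}\label{lower}
1-\mathscr{P}(\psi,h)\geq c_1\exp(-x^2/2+\varrho_2x),
\end{equation}
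with $c_1>0$ independent of $h$.

Now let $\psi^\ast$ accept if and only if $\vert\mathbf{S}\vert\leq\varrho_1$ and $\hT\leq c\,\sigma$. For local sequences satisfying $\mathscr{H}_0$ we have $h'=0$ and all $\theta_k=0$. As $\varrho_1>\varrho_0$, we can fix $c$ so that $\psi^\ast$ has level $\alpha$. For a general local sequence, a Gaussian integration and $\sum_{k>r}\kappa_k\theta_k^2\leq y$ give, for $u>0$,
\[
\E e^{-uY_1}\leq\exp\bigg(\frac{u^2}2-uy+\sum_{k>r}\frac{2u^2\kappa_k^2\theta_k^2}{1+2u\kappa_k}\bigg)\leq\exp\bigg(\frac{u^2}2-\frac{uy}{1+2u\kappa'}\bigg).
\]
Take $u=1/(2(\kappa_1-\kappa'))$, so that $u/(1+2u\kappa')=1/(2\kappa_1)$. By (\ref{limit}) and Markov's inequality, the limiting acceptance probability of $\psi^\ast$ is at most
\[
P(\vert\xi+\theta\vert\leq\varrho_1)\,P(Y_1\leq c+\kappa_1r)\leq c_2\exp\bigg(-\frac{\vert\theta\vert^2}2+\varrho_1\vert\theta\vert-\frac y{2\kappa_1}\bigg),
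\]
where $c_2$ does not depend on the sequence. With $x'=\sqrt{h'/\kappa_1}\geq\vert\theta\vert$, this is at most $c_2\exp(-x'^2/2+\varrho_1x')$, which decreases in $x'\geq\varrho_1$. Hence $1-\mathscr{P}(\psi^\ast,h)\leq c_2\exp(-x^2/2+\varrho_1x)$ when $x\geq\varrho_1$. Since $\varrho_1<\varrho_2$, comparison with (\ref{lower}) gives $\mathscr{P}(\psi^\ast,h)>\mathscr{P}(\psi,h)$ for all large $h$. \hfill$\Box$

\subsection{Proof of Theorem \ref{t4}}

\noindent Let $x_j$ be the mean of $\PP_j$, so that $\T=2\sum_jx_j^2-2(\sum_jx_j)^2/s$. Suppose that $\tT$ and $\widetilde\sigma$ exist, and put $B=\tT+\widetilde\sigma$. Uniformly over the configurations, $P(\T\leq B)\rightarrow\Phi(1)$ and $(B-\T)/\sqrt s$ is asymptotically tight.

Draw the $x_j$ independently from a law $G$ having a positive density on $[-1/2,1/2]$ and the same moments of orders $1,2,3,5$ as the uniform law. As $n_0\leq3$, the law of the data does not depend on $G$. Let $Y_j\in\mathbb{R}^{n_0}$ have as its $k$th coordinate the average of the products of $k$ distinct observations of the $j$th sample. It is sufficient for $x_j$, it takes $n_0+1$ affinely independent values, and $\E(Y_j\vert x_j)=(x_j,\cdots,x_j^{n_0})$. Put
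\[
W^s=\frac1{\sqrt s}\sum_j(Y_j-\E Y_j),\qquad M^s=\E(W^s\vert x_1,\cdots,x_s),\qquad D^s=\frac{B-s/6}{2\sqrt s}.
\]
Then $(B-\T)/(2\sqrt s)=D^s-M^s_2+o_P(1)$. Along a subsequence which does not depend on $G$, the pair $(D^s,W^s)$ converges in law to some $(D,W)$. Let $\Psi(w,\cdot)$ be the conditional law of $D$ given $W=w$; it does not depend on $G$ either.

Given the data, $M^s$ is a normalized sum of independent bounded vectors. Its conditional mean is a fixed linear function of $W^s$, because every function of $Y_j$ is affine, and its conditional covariance converges to a positive definite constant. By the conditional central limit theorem, $(D^s,W^s,M^s)\tod(D,W,M)$, where $D$ and $M$ are independent given $W$, and $P(D=M_2)=0$. By the ordinary central limit theorem, $M$ is a nondegenerate Gaussian vector and the law of $W$ given $M=y$ is $\N(y,\Omega)$, with
\[
\Omega=\E\,Y_1Y_1^{\top}-\Big(\int x^{k+\ell}dG(x)\Big)_{k,\ell\leq n_0}.
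\]
Write $P_{y,\Omega}$ for the law under which $W\sim\N(y,\Omega)$ and $D\sim\Psi(W,\cdot)$. The two uniform properties of $B$ hold conditionally on the $x_j$. Integrating them against bounded continuous nonnegative functions of $M^s$ and passing to the limit, we get for almost every $y$
\begin{equation}\label{unif}
P_{y,\Omega}(D\geq y_2)=\Phi(1),\qquad P_{y,\Omega}(\vert D-y_2\vert>c)\leq\delta(c),
\end{equation}
where $\delta(c)\rightarrow0$ as $c\rightarrow+\infty$. Letting $y\rightarrow0$ with $y_2<0$ gives $P_{0,\Omega}(D\geq0)=\Phi(1)$.

Let $\Omega_0$ be the positive definite matrix obtained for the uniform law. Small polynomial perturbations of its density produce all the matrices $\Omega_0+E(u,u')$ with $(u,u')$ near $0$, where the $(k,\ell)$ entry of $E(u,u')$ is $u$ if $k+\ell=4$, $u'$ if $k+\ell=6$, and $0$ otherwise. The map $(u,u')\mapsto P_{0,\Omega_0+E(u,u')}(D\geq0)$ is real analytic on the convex open set where this matrix is positive definite. It therefore equals $\Phi(1)$ on the whole of that set.

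For large $u$, the matrix $\Omega_0/2+E(u,u^3)$ is positive definite. Then $\N(0,\Omega_0+E(u,u^3))$ is an absolutely continuous mixture of the laws $\N(y,\Omega_0/2)$, whose densities are at most $2^{n_0/2}$ times those of the laws $\N(y,\Omega_0)$. By (\ref{unif}), $D-W_2$ remains tight under $P_{0,\Omega_0+E(u,u^3)}$ as $u\rightarrow+\infty$, whereas $W_2$ is centered normal with variance tending to infinity. Thus the probability of $\{D\geq0\}$ tends to $1/2\neq\Phi(1)$, a contradiction. \hfill$\Box$

\section*{References}
\small
\begin{description}
\item Ahmad, I.A. (1993). Modification of some goodness-of-fit statistics to yield asymptotically normal null distributions. \textit{Biometrika} 80, 466--472.
\item Anatolyev, S., S{\o}lvsten, M. (2023). Testing many restrictions under heteroskedasticity. \textit{J. Econometrics} 236.
\item Balogoun, A.S.K., Nkiet, G.M., Ogouyandjou, C. (2018). $k$-Sample problem based on generalized maximum mean discrepancy. arXiv:1811.09103.
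\item Balogoun, A.S.K., Nkiet, G.M., Ogouyandjou, C. (2020). Asymptotic normality of a generalized maximum mean discrepancy estimator. arXiv:2003.05716.
\item Bei, X., Navjeevan, M. (2026). Inference under first-order degeneracy. arXiv:2602.07377.
\item Cai, T.T., Ke, Z.T., Turner, P. (2024). Testing high-dimensional multinomials with applications to text analysis. \textit{J. R. Stat. Soc. B} 86, 922--942.
\item Cribeiro-Ramallo, J., Kalinke, F., Szab\'o, Z. (2026). Minimax lower bounds of kernel discrepancy estimation: MMD, HSIC, KSD. arXiv:2607.24235.
\item de Jong, P. (1987). A central limit theorem for generalized quadratic forms. \textit{Probab. Theory Related Fields} 75, 261--277.
\item Ermakov, M.S. (1997). Asymptotic minimaxity of chi-square tests. \textit{Theory Probab. Appl.} 42, 589--610.
\item Ermakov, M.S. (2003). On asymptotic minimaxity of kernel-based tests. \textit{ESAIM Probab. Stat.} 7, 279--312.
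\item Gao, H., Shao, X. (2023). Two sample testing in high dimension via maximum mean discrepancy. \textit{J. Mach. Learn. Res.} 24.
\item Gretton, A., Borgwardt, K.M., Rasch, M.J., Sch\"olkopf, B., Smola, A. (2012). A kernel two-sample test. \textit{J. Mach. Learn. Res.} 13, 723--773.
\item Ingster, Yu.I., Suslina, I.A. (2003). \textit{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
\item Jim\'enez-Gamero, M.D., Cousido-Rocha, M., Alba-Fern\'andez, M.V., Jim\'enez-Jim\'enez, F. (2022). Testing the equality of a large number of populations. \textit{TEST} 31, 1--21.
\item Kim, I. (2021). Comparing a large number of multivariate distributions. \textit{Bernoulli} 27, 419--441.
\item Li, T., Yuan, M. (2024). On the optimality of Gaussian kernel based nonparametric tests against smooth alternatives. \textit{J. Mach. Learn. Res.} 25.
\item Makigusa, N., Naito, K. (2020). Asymptotic normality of a consistent estimator of maximum mean discrepancy in Hilbert space. \textit{Statist. Probab. Lett.} 156, 108596.
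\item Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. \textit{Lecture Notes in Math.} 1206, 167--241.
\item Rotar', V.I. (1979). Limit theorems for polylinear forms. \textit{J. Multivariate Anal.} 9, 511--530.
\item Shekhar, S., Kim, I., Ramdas, A. (2022). A permutation-free kernel two-sample test. \textit{Adv. Neural Inf. Process. Syst.} 35.
\item Tolstikhin, I., Sriperumbudur, B.K., Sch\"olkopf, B. (2016). Minimax estimation of maximum mean discrepancy with radial kernels. \textit{Adv. Neural Inf. Process. Syst.} 29.
\item van der Vaart, A.W. (1998). \textit{Asymptotic Statistics}. Cambridge University Press.
\item Zhan, D., Hart, J.D. (2014). Testing equality of a large number of densities. \textit{Biometrika} 101, 449--464.
\end{description}

\end{document}
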